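# The Worst-Case Error of Space-Time Graph Neural Networks under Independent Link Failures Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-time graph neural networks (ST-GNNs) are often designed for a nominal graph and executed over links that fail at random. Known stability bounds give sufficient conditions for this transfer. We study the exact worst case: the largest mean square error per node over all bounded inputs and all graphs of degree at most $\Delta$. For the adjacency shift, independent failures, any fixed $\Delta\ge10$ and any fixed rational survival probability in $(0,1)$, we prove that no algorithm computes this error to a prescribed accuracy. This holds for one-layer networks with two-hop filters and a linear readout. When failures are redrawn at every layer, it also holds for six-layer linear networks, and for deep ReLU networks no algorithm can tell an error of at most $0.01$ from an error of at least $0.99$. The proofs reduce from the undecidability theorem that refuted the Aldous–Lyons conjecture. In contrast, if the nominal graph may vary in time and react to past failures, the worst-case error of a Lipschitz ST-GNN is characterized exactly by an inequality at a single node, and linear programming approximates it to any accuracy.

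**Index Terms:** ST-GNNs, stability, stochastic graph perturbations, undecidability, dissipativity

## 1. Introduction

A stability theorem for a graph neural network (GNN) limits how far its output moves when the graph is perturbed [1]. Such theorems justify training on one graph and executing on another. They matter especially in decentralized control, where messages are delayed and links are unreliable. Space-time graph neural networks (ST-GNNs) account for the delays [2].

Gao, Isufi and Ribeiro [3] bounded the error caused by links that survive with probability $p$. Hadou, Kanatsoulis and Ribeiro [4] extended this analysis to ST-GNNs in order to determine when a trained model transfers to time-varying graphs. Their bound is of first order in $1-p$, grows with the number of nodes, and is exponential in the depth. Zhang et al. [5] give an exact formula for a filter on a given pair of graphs, and upper bounds for deep networks. One would like the endpoint of this line of work: a necessary and sufficient condition on the weights for the error to be small on graphs of every size.

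We show that no checkable condition of this kind exists for a fixed nominal graph, and that one does exist when the graph can react to the network. The negative results assume the adjacency shift, independent failures, a degree bound $\Delta\ge10$ and a rational $p\in(0,1)$. The contributions are as follows.

**(C1)** The worst-case error per node, over bounded inputs, is uncomputable for one-layer ST-GNNs with two-hop filters and a linear readout. If failures are redrawn at every layer, it is also uncomputable for linear networks (Theorems 1 and 2).

**(C2)** For deep ReLU networks with failures redrawn at every layer, nearly perfect transfer on all graphs cannot be distinguished from nearly total failure on some graph (Theorem 3).

**(C3)** If nominal graphs of bounded degree may depend on past failures, the worst-case error of a Lipschitz network equals the best bound given by a one-node dissipation inequality. It can be computed to any accuracy (Theorem 4).

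The source of undecidability is a theorem of Bowen, Chapman, Lubotzky and Vidick [6, 7], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [8] and which we use as a black box. Our part is to reduce it to a problem about triangles at a fixed degree, and to express that problem as a stability error. The idea that randomness lets message passing detect cycles appears in [11, 12].

Earlier undecidability results concern exact conditions, namely output reachability for GNNs with a global readout [9] and feasibility of neighborhood statistics [10]. Our results concern approximation, and our networks have no global readout. For such networks, reachability at a single node is decidable at bounded degree [9].

The inequality in (C3) is a dissipation inequality in the sense of Willems [13]. Its necessity is proved by a matching construction of the kind used for limits of large-girth graphs [15]. That mobility can restore decidability is known for finite-state broadcast protocols [14].

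All proofs are in the appendices.

## 2. Space-Time Graph Neural Networks

Let $G$ be a finite simple undirected graph with $N\ge1$ nodes and degrees at most $\Delta$. The graph shift operator is its adjacency matrix $A$. A signal consists of features $X^g\in\mathbb R^{N\times T}$, and $C$ is the cyclic shift on $T$ time samples. Layer $l=1,\dots,L$ of an ST-GNN computes

$$
X_l^f=\sigma\Big(\sum_g\sum_{k=0}^K h_{kl}^{fg}A^kX_{l-1}^gC^k+b_l^f\Big),\qquad X_0=X. \tag{1}
$$

The output $\Phi(X)$ is a node-wise linear readout of the last layer. Widths are arbitrary. Weights and biases are rational, so that a network can be the input of an algorithm.

**Definition 1 (Random edge sampling).** A draw from $\mathrm{RES}(G,p)$ keeps each edge of $G$ independently with probability $p$. We write $q=1-p$.

The generalized ST-GNN $\tilde\Phi$ replaces $A^k$ in (1) by $S_{l,k}\cdots S_{l,1}$, where the $S_{l,k}$ are adjacency matrices of independent draws. Thus links fail anew at every shift, as in [3]. In [4] all layers share one sequence of draws. The two conventions agree when $L=1$.

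**Definition 2 (Transfer error).** The transfer error of a network is

$$
\mathcal E(\Phi)=\sup_{G,X}\ \frac1{NT}\,\mathbb E\,\|\tilde\Phi(X)-\Phi(X)\|_F^2, \tag{2}
$$

where $G$ ranges over graphs of all sizes with degrees at most $\Delta$, and $X$ over inputs with entries in $[-1,1]$.

The largest error at a single node is easy to compute in principle, because a node has finitely many possible neighborhoods of radius $KL$. It bounds (2) from above. The average in (2) also depends on which neighborhoods can coexist in one finite graph.

## 3. Stability to Stochastic Perturbations of a Fixed Graph

Throughout this section, fix an integer $\Delta\ge10$ and a rational $p\in(0,1)$. We take $T=1$, so the obstruction is present already for signals that do not vary in time.

We call $\mathcal E$ *uncomputable* on a class of networks if no algorithm, given a network in the class and a rational $\eta>0$, always returns a number within $\eta$ of $\mathcal E(\Phi)$.

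**Theorem 1 (One-layer ST-GNNs).** *Let $\sigma$ be ReLU or $\tanh$. The transfer error is uncomputable on the class of networks with $L=1$ and $K=2$.*

One convolutional layer followed by a local readout is the type of architecture used in the experiments of [4]. The number of hops in Theorem 1 is optimal, since the error is computable when $L=K=1$ (Corollary 2).

The second hop matters because of triangles. Suppose that two neighbors of a node are adjacent. If the edge between them fails, both of their messages change together. The mean square error therefore depends on the triangles of $G$, which nominal message passing cannot see. This is a second-moment effect, and it needs no activation function.

**Theorem 2 (Linear networks).** *The transfer error is uncomputable on the class of networks with $L=6$, $K=1$, no biases and $\sigma$ the identity.*

Such a network is determined by its matrix-valued frequency response, a polynomial in six graph frequencies. Hence no computable functional of the frequency response equals (2). The amplitude bound on the inputs is used in this theorem. We make no claim about the operator norm of linear filters.

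The first two theorems rule out arbitrary accuracy. With unbounded depth, even a coarse answer is impossible.

**Theorem 3 (Deep ST-GNNs).** *Fix a rational $\delta\in(0,1/2)$. An algorithm maps each Turing machine $\mathsf M$ to a ReLU network with $K=1$ and scalar outputs in $[0,1]$ such that:*

1. *If $\mathsf M$ does not halt, then for every graph with degrees at most $\Delta$ and every real input,*
$$\mathbb E\|\tilde\Phi(X)-\Phi(X)\|_F^2\le\delta\min\{N,\|X\|_F^2\}.$$
2. *If $\mathsf M$ halts, then for some such graph and some input with one-hot rows,*
$$\mathbb E\|\tilde\Phi(X)-\Phi(X)\|_F^2\ge(1-\delta)N=(1-\delta)\|X\|_F^2.$$

In particular, $\mathcal E$ cannot be approximated within any constant factor. The same is true when the error is normalized by $\|X\|_F^2$, as in [4]. Theorem 3 limits both analytical bounds and empirical validation.

**Corollary 1.** *Fix a rational $\delta\in(0,1/2)$, and consider ReLU networks with outputs in $[0,1]$.*

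1. *Suppose that an algorithm lists valid upper bounds on $\mathcal E(\Phi)$. Then for some network with $\mathcal E(\Phi)\le\delta$, it never lists a bound below $1-\delta$.*
2. *There is no computable size $N_0(\Phi)$ such that an error per node of at most $\delta$, on all graphs and inputs in (2) with $N\le N_0(\Phi)$, implies $\mathcal E(\Phi)<1-\delta$.*

## 4. Stability over Reactive Graphs

In flocking, the graph depends on the positions of the agents, and hence on earlier outputs and failures. Allowing all such dependence enlarges the set of scenarios, and makes the worst case computable. In this section $\Delta$, $p$ and $T$ are arbitrary.

Let each node keep a state in a compact box $\mathcal Z$ that contains $0$. For $t=1,\dots,n$, it updates

$$
z_i(t)=f_t\Big(z_i(t-1),\ \sum_{j\sim i\text{ in }G_t}z_j(t-1),\ x_i(t)\Big)\in\mathcal Z, \tag{3}
$$

where the input $x_i(t)$ has entries in $[-1,1]$. The perturbed state $\tilde z_i(t)$ follows the same rule on a fresh draw from $\mathrm{RES}(G_t,p)$. Write $s_i=(z_i,\tilde z_i)\in\mathcal S=\mathcal Z^2$. The set $\mathcal S_0$ of allowed initial states is either $\{0\}$ or $\mathcal S$.

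**Definition 3 (Reactive environment).** A reactive environment chooses $N$ and initial states in $\mathcal S_0$. At step $t$ it chooses the inputs and a graph $G_t$ with degrees at most $\Delta$, as functions of the failures before step $t$. Given costs $c_t:\mathcal S\to\mathbb R$, let

$$
\mathcal R_n=\sup\ \frac1N\,\mathbb E\sum_{t=1}^n\sum_{i=1}^Nc_t(s_i(t)),
$$

where the supremum is over all reactive environments.

An ST-GNN with Lipschitz $\sigma$ has the form (3) with $\mathcal S_0=\{0\}$. The first step loads the input, and each later step performs one shift. The state stores all features, time samples and partial sums, clipped to a box large enough to have no effect. Let $c_n$ be the squared output difference divided by $T$, and let the other costs vanish. We denote the resulting value by $\mathcal R(\Phi)$.

Consider one node with state $s$, input $x$ and neighbor states $s_1,\dots,s_d$. Let $s^+$ be its next state, which is random through the set of its surviving edges.

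**Definition 4 (Certificate).** A certificate of level $\gamma$ consists of bounded functions $V_0,\dots,V_n$ on $\mathcal S$ and functions $J_t(s,s')=-J_t(s',s)$. They must satisfy $V_0\le\gamma$ on $\mathcal S_0$, $V_n=0$, and

$$
\mathbb E\big[c_t(s^+)+V_t(s^+)\big]\le V_{t-1}(s)+\sum_{k=1}^dJ_t(s,s_k) \tag{4}
$$

for all $t$, all $d\le\Delta$ and all $s,s_1,\dots,s_d,x$.

The function $V_t$ is an error budget stored at a node, and $J_t$ moves budget across an edge. Condition (4) involves no graph beyond one node and its neighbors.

**Theorem 4 (Exact stability condition).** *If the maps $f_t$ and $c_t$ are Lipschitz, then $\mathcal R_n$ is the infimum of the levels of certificates. If in addition $p$ and the box are rational, and the maps are computable with a known Lipschitz bound, then $\mathcal R_n$ can be computed to any accuracy by a finite linear program.*

The program is exponentially large in the width, so we claim computability and not efficiency. Theorem 4 also covers the case left open by Theorem 1, as well as recurrent networks that run indefinitely.

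**Corollary 2.**

1. *For Lipschitz $\sigma$ we have $\mathcal E(\Phi)\le\mathcal R(\Phi)$, with equality if $L=K=1$. In that case $\mathcal E$ is computable for ReLU and $\tanh$ when $p$ is rational.*
2. *Let $f_t=f$ and $c_t=c$ be Lipschitz, and let $\mathcal S_0=\mathcal S$. Then $\lim_n\mathcal R_n/n$ exists. It is the infimum of all $\gamma$ for which some bounded $V$ and antisymmetric $J$ satisfy, for all arguments as in (4),*
$$\mathbb E\big[c(s^+)+V(s^+)\big]\le\gamma+V(s)+\sum_{k=1}^dJ(s,s_k).$$

## 5. Conclusions

Under independent link failures on a fixed graph of bounded degree, the worst-case error of an ST-GNN is uncomputable from two hops onward. For deep networks, every computable stability bound is sometimes nearly vacuous on a network that is in fact stable. Over reactive graphs, a one-node inequality gives the exact worst case.

The hard networks are constructed for the purpose, and their width is unbounded. The negative results do not address typical trained networks, or restricted families such as proximity graphs in the plane. Whether the worst-case mean square operator norm of a linear filter's error is computable remains open.

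## Appendix A. A Triangle Problem of Bounded Degree

We use the following result.

**Theorem 5 ([6, 7]).** *An algorithm maps each Turing machine $\mathsf M$ to a finite set $\Sigma$, a finite set $\mathcal W$ of words in the free group on $\Sigma$, a family $\mathcal P$ of subsets of $\mathcal W$, and a rational $\lambda_0\in(0,1]$, with the following property. For an action of the free group on a finite nonempty set, call a point $i$ accepted if*
$$Z(i):=\{w\in\mathcal W:\ i\cdot w=i\}\in\mathcal P.$$
*If $\mathsf M$ halts, some finite action has all points accepted. Otherwise, in every finite action at least a fraction $\lambda_0$ of the points is not accepted.*

This is the main theorem of [7], which has perfect completeness and soundness $1/2$, composed with the second main theorem of [6]. The latter converts a tailored game into a subgroup test, preserving perfect completeness and with an explicit loss in soundness. Here $\mathcal W$ collects the words in the challenges of the test, and $\mathcal P$ consists of the patterns that pass every challenge.

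**Definition 5 (Triangle rule).** A triangle rule consists of:

- a finite connected simple $\Delta$-regular graph $H$, whose vertices are called *roles*;
- a finite set $\Gamma$ of *colors*, each of which has a role;
- a set of *compatible* ordered pairs of colors, whose roles must be adjacent in $H$;
- for each color and each triangle of $H$ through its role, a requirement, either *closed* or *open*. Each color requires at most one triangle to be open.

Consider a $\Gamma$-colored graph with degrees at most $\Delta$. A node is *proper* if it has $\Delta$ neighbors with distinct roles and its color is compatible with each of theirs. A proper node of role $u$ thus has exactly one neighbor of each role adjacent to $u$. A triangle $uvv'$ is *closed* at this node if its neighbors of roles $v$ and $v'$ are adjacent, and *open* otherwise.

A node is *good* if it is proper and meets all requirements of its color. Otherwise it is *bad*. Goodness depends only on the colored subgraph induced by the node and its neighbors.

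**Lemma 1.** *Fix $\Delta\ge10$. An algorithm maps $\mathsf M$ to a triangle rule and a rational $\lambda\in(0,1)$ with the following property. If $\mathsf M$ halts, some nonempty finite colored graph has no bad node. Otherwise, every such graph has at least a fraction $\lambda$ of bad nodes.*

*Proof.* Take the data of Theorem 5.

**Step 1: representing words by disjoint cycles.** Let $B$ be a ladder graph with $|\Sigma|$ squares, with a leaf $o$ attached to one corner. It has degrees at most 3 and no triangle. Identify $\pi_1(B,o)$ with the free group on $\Sigma$ by choosing a basis of closed walks $\gamma_s$, $s\in\Sigma$.

Form the product of $B$ with a long path, with vertices $(v,h)$, $h\ge0$. Orient the edges of $B$. For each oriented edge $vv'$ and each $h$, split the square above it into two triangular faces by the diagonal $(v,h)(v',h+1)$. This complex retracts onto $B$ and has degrees at most 8. Every 3-cycle in it projects into one edge of $B$, so it is null-homotopic.

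Represent $w\in\mathcal W$ by a walk $o,v_0,\dots,v_m,o$ in $B$ with no intermediate visit to $o$. Consider the path
$$(o,h),(v_0,h),(v_0,h+1),(v_1,h+1),\dots,(v_m,h+m),(v_m,h+m+1),(o,h+m+1).$$
Close it by descending the vertical line above $o$. The result is a simple cycle of length at least 4 that represents $w$. Using disjoint ranges of heights makes these cycles vertex-disjoint.

**Step 2: shrinking cycles to triangles.** Write one of these cycles as $u_1,\dots,u_k$, with $u_1=(o,h)$. Add a new cycle $u_1',\dots,u_{k-1}'$. Join $u_j'$ to $u_j$ and $u_{j+1}$, join $u_1'$ also to $u_k$, and fill the $2k-1$ triangles of the resulting annulus. Repeat on the new cycle until its length is 3. Leave this last triangle $\tau_w$ unfilled.

Let $H_0$ be the graph obtained after doing this for all words. Its degrees are at most 10, and the complex still deformation retracts onto $B$.

Every triangle other than the $\tau_w$ is null-homotopic. Indeed, the only new one that may fail to be a face is $u_1'u_ku_2$ on the first cycle. If it exists, it is homotopic to the 3-cycle $u_1u_ku_2$ of the product.

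Choose a spanning tree of $H_0$, rooted at $(o,0)$. Let it contain the vertical line above $o$, each path $u_1,u_1',\dots$, and the two edges of each $\tau_w$ at the end of that path. For an oriented edge $e$, let $\theta(e)$ be the group element represented by $e$ together with the tree paths from and to the root. Then $\theta=1$ on tree edges, and $\theta=w^{\pm1}$ on the third edge of $\tau_w$. The product of $\theta$ around any other triangle is 1.

To make the graph $\Delta$-regular, repeatedly take a second copy and join each vertex of degree below $\Delta$ to its twin. Call the result $H$. Its new triangles have no edge in $H_0$. Put $\theta=1$ on all new edges, and extend the spanning tree to $H$.

**Step 3: the rule and the halting case.** The colors are the pairs $(u,Z)$ with $u$ a role and $Z\subseteq\mathcal W$. The pair $((u,Z),(u',Z'))$ is compatible if $uu'$ is an edge, $Z\in\mathcal P$, and $Z=Z'$ whenever $uu'$ is a tree edge. The color $(u,Z)$ requires every triangle through $u$ to be closed, except that $\tau_w$ must be open if $w\notin Z$. Each role lies on at most one $\tau_w$.

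Suppose that all points of an action on $\Omega$ are accepted. Take the nodes $(u,i)$ with $i\in\Omega$, give them the colors $(u,Z(i))$, and join $(u,i)$ to $(v,i\cdot\theta(uv))$ for each edge $uv$. All nodes are proper. A triangle is closed at $(u,i)$ exactly when the product of $\theta$ around it fixes $i$. Hence all nodes are good.

**Step 4: the non-halting case.** Let $\beta_w$ be the tree path from the root to $\tau_w$. The walk $\beta_w\tau_w\beta_w^{-1}$ is homotopic to the walk that spells $w$ in the $\gamma_s^{\pm1}$. So one is turned into the other by inserting and deleting backtracks and boundaries of faces. Find such sequences by exhaustive search. Let $R$ exceed the number of roles and the length of every walk that occurs in them. A ball of radius $R$ has at most $b=\Delta^{R+1}$ nodes.

Take a colored graph with $\epsilon N$ bad nodes, where $\epsilon\le1/(2b)$. Call a node *safe* if all nodes within distance $R$ are good. At most $\epsilon bN$ nodes are unsafe. A walk in $H$ has a unique lift from any node of its initial role, as long as the lift visits proper nodes. Let $\Omega$ be the set of nodes whose role is the root. Every safe node is within distance $R$ of $\Omega$, so $|\Omega|\ge N/(2b)$.

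For $i\in\Omega$, let $i\cdot s$ be the endpoint of the lift of $\gamma_s$, whenever this lift exists and all its nodes are proper. This partial map is injective, because the reversed walk also lifts uniquely. Extend it to a permutation of $\Omega$.

Let $i\in\Omega$ be safe, and let $Z\in\mathcal P$ be the set in its color. Backtracks and faces lift to closed walks at good nodes. Hence the lift of $\beta_w\tau_w\beta_w^{-1}$ from $i$ ends at $i\cdot w$. By uniqueness of lifts, it returns to $i$ exactly when $\tau_w$ is closed at the end of the lift of $\beta_w$. The set $Z$ is constant along that lift, so this happens exactly when $w\in Z$. Thus $i$ is accepted.

The fraction of points not accepted is therefore at most $2\epsilon b^2$. The lemma follows with $\lambda=\lambda_0/(2b^2)$. ∎

In Appendices B–D we fix this rule and write signals as matrices with one row per node. Constants in $O(\cdot)$ are computable from the rule and $p$. They do not depend on the graph, the input, or the small parameter $\varepsilon$.

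## Appendix B. Proof of Theorem 1

Encode the color $a$ by the vector $(1,e_a)$, whose first coordinate has index 0. For a colored graph encoded as $X$, and independent draws $S_1,S_2$, the *observation* of node $i$ is
$$o_i=\big(x_i,\ (S_1X)_i,\ (S_2S_1X)_i\big).$$
It lies in a fixed finite set of integer vectors. It includes the degree $\tilde d_i=(S_1X)_i^0$ of node $i$ in $S_1$.

**Lemma 2.** *One can compute a rational-valued function $\varphi$ of the observation that vanishes when $\tilde d_i=\Delta$ and whose means $\bar\varphi_i=\mathbb E\varphi(o_i)$ satisfy the following in every colored graph.*

1. *If all nodes are good, then all $\bar\varphi_i=0$.*
2. *The sum $\sum_i\bar\varphi_i$ is at least the number of bad nodes.*
3. *Every bad node is within distance 1 of a node $j$ with $\bar\varphi_j\ge1$.*

*Proof.* Let $I$ indicate that $(S_1X)_i$ shows an incompatible color or two neighbors with the same role. Define
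$$\varphi_0=q^{-\Delta}\mathbf 1[\tilde d_i=0]+\mathbf 1[\tilde d_i<\Delta]\Big(I-\frac1{1-p^\Delta}\Big).$$
At a proper node its mean is 0. At an improper node of degree $\Delta$ its mean is at least $p^2q$, since it suffices that two specified edges survive and a third fails. At a node of smaller degree its mean is at least $1/q-1/(1-p^\Delta)>0$. Let $c_0$ be the smaller of these two bounds.

Now suppose that $i$, of role $u$, and all its neighbors are proper. Let $Y_v$ count the two-step walks from $i$ to role $v$ whose first edge survives in $S_2$ and whose second edge survives in $S_1$. It is a sum of entries of $(S_2S_1X)_i$.

For a triangle $uvv'$, expand $\mathbb E[Y_vY_{v'}]$ over pairs of walks. The number of pairs, and whether their first edges coincide, are determined by $H$. Their second edges can coincide only if the walks have roles $u,v',v$ and $u,v,v'$. In that case they coincide exactly when the triangle is closed at $i$. Therefore
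$$\mathbb E[Y_vY_{v'}]=\kappa_{uvv'}+p^3q\,\mathbf 1[uvv'\text{ is closed at }i],$$
where $\kappa_{uvv'}$ is computable from $H$ and $p$. None of the second edges touches $i$, so $Y_vY_{v'}$ is independent of $\tilde d_i$.

Put $\hat t=(Y_vY_{v'}-\kappa_{uvv'})/(p^3q)$. Sum $1-\hat t$ over the triangles required to be closed, and $\hat t$ over those required to be open. Multiply the sum by $\mathbf 1[\tilde d_i<\Delta]/(1-p^\Delta)$, and call the result $\varphi_1$. When $i$ and its neighbors are proper, the mean of $\varphi_1$ is the number of violated requirements.

Let $M=\max|\varphi_1|$ and
$$\varphi=\varphi_1+(\Delta+1)(M+1)\varphi_0/c_0.$$
Improper nodes have mean at least $\Delta(M+1)+1$, and proper nodes have mean at least $-M$. Claims 1 and 3 follow. For claim 2, let each improper node pass $M+1$ to each neighbor. Afterwards every node has a nonnegative amount, and every bad node has at least 1. ∎

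*Proof of Theorem 1.* For an input row $x$, let $\hat x$ be a nearest color code in the sup norm, and let $\zeta(x)=\min\{1,\|x-\hat x\|_\infty\}$. On observations, define $\psi=\varphi/(\Delta-\tilde d_i)$ if $\tilde d_i<\Delta$, and $\psi=0$ otherwise. Extend $\psi$ to a bounded Lipschitz function by

$$
\psi(o)=\sum_{o'}\psi(o')\max\{0,1-\|o-o'\|_\infty\}, \tag{5}
$$

where $o'$ runs over the observations. First let each node output
$$g(x,y,z)=(1-\zeta(x))\,y^0+\varepsilon\psi(x,y,z),$$
evaluated at its own row and its one-hop and two-hop sums. The mean square error at node $i$ has the form $e_i+2\varepsilon e_i'+\varepsilon^2e_i''$, with $0\le e_i''=O(1)$.

Let $m_d$ be the second moment of a $\mathrm{Bin}(d,q)$ variable, and let $c=(m_\Delta-m_{\Delta-1})/2>0$. Write $d_i$ for the degree of $i$ in $G$. Since the inputs are bounded by 1,
$$e_i\le(1-\zeta(x_i))^2m_{d_i}\le m_\Delta-c\big(\zeta(x_i)+\mathbf 1[d_i<\Delta]\big).$$

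If all rows are codes and $d_i=\Delta$, the nominal output is $\Delta$ and the perturbed output is $\tilde d_i+\varepsilon\psi(o_i)$. Then $e_i=m_\Delta$ and $e_i'=-\bar\varphi_i$.

In general, color the graph by the $\hat x_i$. The term $e_i'$ is bounded, and it is Lipschitz in the rows within distance 2 of $i$. With $R=\sum_i(\zeta(x_i)+\mathbf 1[d_i<\Delta])$, the total error is therefore at most
$$m_\Delta N-cR-2\varepsilon\sum_i\bar\varphi_i+O(\varepsilon R)+O(\varepsilon^2N).$$
Choose a rational $\varepsilon>0$ so small that the last two terms are at most $cR$ and $\varepsilon\lambda N$. By Lemmas 1 and 2, the worst-case error per node is at least $m_\Delta$ if $\mathsf M$ halts, and at most $m_\Delta-\varepsilon\lambda$ otherwise.

The arguments of $g$ lie in a fixed box. Networks with one hidden layer, biases and a continuous nonpolynomial activation are uniformly dense in the continuous functions on a box [16], and rational weights suffice. Uniform distances between these explicit Lipschitz functions are computable. Exhaustive search therefore finds a network so close to $g$ that the error changes by at most $\varepsilon\lambda/4$.

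This network has the form (1) with $L=1$ and $K=2$. Computing its transfer error within $\varepsilon\lambda/8$ would decide whether $\mathsf M$ halts. ∎

## Appendix C. Proof of Theorem 2

**Step 1: a quadratic form that counts bad nodes.** Use $F=|\Gamma|+1$ input features $x_i^0$ and $x_i^a$, $a\in\Gamma$. Define
$$b_i^a=\tfrac12(x_i^a+x_i^0),\qquad r_i^v=\sum_{a\text{ of role }v}b_i^a,\qquad t_{ij}=(A\odot A^2)_{ij},$$
where $\odot$ is the entrywise product. Thus $t_{ij}$ counts the triangles on the edge $ij$.

For a color $a$ of role $u$, put $\omega(a,v)=-1$ if $uv$ lies in a triangle that $a$ requires to be open, and $\omega(a,v)=2$ otherwise. Give the triangle $uvv'$ the weight $\omega(a,v)+\omega(a,v')$. This weight is $-2$ if the triangle must be open, and at least 1 otherwise. Let $\kappa_a$ be the total weight of the triangles that must be closed. Set

$$
\begin{aligned}
Q_0&=\sum_i\Big(\sum_ab_i^a-x_i^0\Big)^2+(x^0)^\top(\Delta I-A)x^0,\\
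P_i&=\sum_v\Big(\sum_{j\sim i}r_j^v-\sum_{u\sim v\text{ in }H}r_i^u\Big)^2+\sum_{j\sim i}\ \sum_{(a,a')\text{ incompatible}}b_i^ab_j^{a'},\\
\Theta_i&=\sum_a\kappa_a(b_i^a)^2-\sum_j\sum_{a,v}\omega(a,v)\,b_i^ar_j^v\,t_{ij}.
\end{aligned}
$$

Let $X$ have entries $\pm1$, so that $b_i^a\in\{0,x_i^0\}$. Call node $i$ *valid* if exactly one $b_i^a$ is nonzero, and give it that color. Color the other nodes arbitrarily. Call $i$ *clean* if it has degree $\Delta$, and it and its neighbors are valid with a common value of $x^0$. Since
$$(x^0)^\top(\Delta I-A)x^0=\sum_{\text{edges }ij}(x_i^0-x_j^0)^2+\sum_i(\Delta-d_i),$$
at most $(\Delta+1)Q_0$ nodes are not clean.

At a clean node, $P_i=0$ if the node is proper, and $P_i\ge1$ otherwise. Suppose that $i$ and its neighbors are all clean and proper. Then $\Theta_i$ is the sum, over triangles through the role of $i$, of the weight times $\mathbf 1[\text{required closed}]-\mathbf 1[\text{closed}]$. So $\Theta_i=0$ if $i$ is good, and $\Theta_i\ge1$ otherwise.

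Let $M$ be a computable bound on all $|P_i|$ and $|\Theta_i|$, and put $M'=(\Delta+1)(M+1)$. Then $M'Q_0+\sum_iP_i$ is at least the number of nodes that are unclean or improper. Each such node affects the preceding statement about $\Theta$ at no more than $\Delta+1$ nodes. Hence

$$
Q(X):=M'\Big(M'Q_0+\sum_iP_i\Big)+\sum_i\Theta_i\ \ge\ \#\{\text{bad nodes}\}. \tag{6}
$$

A colored graph without bad nodes gives $Q(X)=0$. To see this, take $x_i^0=1$, take $x_i^a=1$ for the color of $i$, and take $x_i^a=-1$ otherwise.

Expanding (6) gives rational matrices $U_0,\dots,U_3$, independent of the graph, such that
$$Q(X)=\big\langle X,\ XU_0+AXU_1+A^2XU_2+(A\odot A^2)XU_3\big\rangle.$$

**Step 2: the network.** Let layer $l$ map $Z$ to $[Z,\ S_lZ]$. After six layers, the readout has access to $S_{l_k}\cdots S_{l_1}X$ for all $l_1<\dots<l_k$. With $E=S_4-S_3$, let it output
$$\tilde\Phi(X)=EX+\varepsilon\Big[E\big(XW_0+p^{-1}S_1XW_1+p^{-2}S_2S_1XW_2\big)+p^{-2}S_6S_5EXW_3\Big],$$
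where
$$W_0=\Delta U_3-U_0/\Delta,\quad W_1=-U_1/\Delta,\quad W_2=-U_2/\Delta,\quad W_3=-U_3.$$
The nominal output is zero, because $E=0$ when all shifts equal $A$.

The entries of $E$ on distinct edges are independent, with mean 0 and variance $2pq$. Let $d$ be the degree vector and $D=\mathrm{diag}(d)$. Summing over edges gives
$$\mathbb E[E^2]=2pq\,D,\qquad \mathbb E[EA^2E]=2pq\,\big(\mathrm{diag}(Ad)+A\odot A^2\big).$$
By independence of the draws,

$$
\begin{aligned}
\frac{\mathbb E\|\tilde\Phi(X)\|_F^2}{2pq}={}&\langle X,DX\rangle+2\varepsilon\langle DX,\ XW_0+AXW_1+A^2XW_2\rangle\\
&+2\varepsilon\big\langle X,(\mathrm{diag}(Ad)+A\odot A^2)XW_3\big\rangle+O(\varepsilon^2N),
\end{aligned} \tag{7}
$$

and the last term is nonnegative. On a $\Delta$-regular graph, the terms linear in $\varepsilon$ add up to $-2\varepsilon Q(X)$. So if $\mathsf M$ halts, then $\mathcal E(\Phi)\ge2pq\Delta F$.

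For an arbitrary graph and input, let $\hat X$ be a nearest sign matrix, and put
$$R=\sum_i\big(\Delta F-d_i\|x_i\|_2^2\big).$$
Then $R$ is at least the number of nodes of degree below $\Delta$. It is also at least $\sum_i\|x_i-\hat x_i\|_1$. Thus (7) equals
$$\Delta FN-R-2\varepsilon Q(\hat X)+O(\varepsilon R)+O(\varepsilon^2N).$$
Choose a rational $\varepsilon>0$ so that the last two terms are at most $R$ and $\varepsilon\lambda N$. If $\mathsf M$ does not halt, then (6) and Lemma 1 give $\mathcal E(\Phi)\le2pq(\Delta F-\varepsilon\lambda)$. The gap between the two cases is computable, which proves the theorem. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Lemma 3.** *If $\mathsf M$ does not halt, then in every colored graph at most a fraction $(1-\lambda)^r$ of the nodes is at distance greater than $r$ from all bad nodes.*

*Proof.* Let $B_r$ be this set of nodes. For $r\ge1$, every node of $B_r$ has all its neighbors in $B_{r-1}$. It is therefore good in the subgraph induced by $B_{r-1}$. Lemma 1, applied to that subgraph, gives $|B_r|\le(1-\lambda)|B_{r-1}|$. ∎

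*Proof of Theorem 3.* The input rows lie in $\mathbb R^\Gamma$. Let $\rho(t)=\min\{1,\max\{0,3t-1\}\}$, and extend $\varphi$ as in (5). Each node runs the following procedure.

1. Form the row $(1,\rho(x_i))$, and set $\alpha_i=\min\{1,3\min_a\|x_i-e_a\|_\infty\}$. If $\alpha_i<1$, the row is exactly a color code.
2. Using these rows, collect $m$ independent observations. Let $\hat\varphi_i$ be the average of $\varphi$ over them, and replace $\alpha_i$ by $\max\{\alpha_i,\rho(\hat\varphi_i)\}$.
3. From the degrees in these observations, set $\chi_i=\min\{1,\sum_k|\tilde d_i^{(k)}-\tilde d_i^{(1)}|\}$.
4. For $\ell$ further shifts, replace $\alpha_i$ by $\min\{1,\alpha_i+\sum_{j\sim i}\alpha_j\}$, with the sum taken over surviving edges.
5. Output $\max\{0,\chi_i-\alpha_i\}$.

All operations are shifts, affine maps, minima or maxima. Hence they form a ReLU network with $K=1$ and rational weights. The nominal output is zero, because the degrees do not change and so $\chi_i=0$.

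Let $M$ be the largest value of $|\varphi|$ on observations. Choose $r$, then $\ell$, then $m$, so that each of
$$(1-\lambda)^r,\qquad \Pr[\mathrm{Bin}(\ell,p)<r+3],\qquad 9M^2\Delta^{\ell+1}/m$$
is at most $\delta/7$. Take $m$ also so large that $m$ independent $\mathrm{Bin}(\Delta,p)$ variables are all equal with probability at most $\delta/2$.

Suppose that $\mathsf M$ halts. Use a colored graph without bad nodes, with inputs $e_a$. By Lemma 2 and Chebyshev's inequality, a node has $\alpha_i>0$ after step 2 with probability at most $9M^2/m$. A union bound over the ball of radius $\ell$ shows that each node outputs 1 with probability at least $1-\delta$.

Suppose that $\mathsf M$ does not halt. Let $G'$ be the colored subgraph induced by the $N'$ nodes that have $\alpha_i<1$ in step 1. All other nodes output 0. Each node of $G'$ has $\|x_i\|_2^2\ge4/9$.

Let $i$ be a bad node of $G'$. If a node outside $G'$ lies within distance 3 of $i$ in $G$, that node has $\alpha=1$. Otherwise, the observations of $i$ and its neighbors have the same law in $G$ as in $G'$. By Lemma 2, one specified node among them then has $\alpha=1$ after step 2, except with probability $9M^2/m$.

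In step 4, the value 1 crosses a given path of length at most $r+3$, except with probability $\delta/7$. By Lemma 3, at most $\delta N'/7$ nodes of $G'$ are farther than $r$ from its bad nodes. The total error is therefore at most
$$3\delta N'/7\le\delta\min\{N,\|X\|_F^2\}.\qquad∎$$

*Proof of Corollary 1.* If claim 1 failed, the algorithm would list a bound below $1-\delta$ for the network of Theorem 3 exactly when $\mathsf M$ does not halt. The non-halting machines would then be recursively enumerable, which is false.

For claim 2, use Theorem 3 with $\delta/2$. The largest error per node over graphs with at most $N_0$ nodes is computable, since it is a maximum of finitely many explicit Lipschitz functions on cubes. It is at most $\delta/2$ if $\mathsf M$ does not halt. By the assumed property of $N_0$, it exceeds $\delta$ if $\mathsf M$ halts. This would decide halting. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 2

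*Proof of Theorem 4.* Given a certificate and an environment, condition on the past and sum (4) over the nodes. The terms $J_t$ cancel on every edge. Taking expectations and summing over $t$ gives $\mathcal R_n\le\gamma$. For the converse, we construct a linear program whose dual gives a certificate and whose primal gives an environment.

**Step 1: the program.** Let $s_U^+$ be the next state when the set $U\subseteq\{1,\dots,d\}$ of edges survives. Let $\Lambda\ge1$ bound the sup-norm Lipschitz constants of all the maps $s_U^+$ and $c_t$. Take finite $\eta$-nets of $\mathcal S$ and of the input cube, the first containing 0. Write $[s]$ for a nearest net point.

A *move* at step $t$ consists of net states $a,a_1,\dots,a_d$ with $d\le\Delta$, a net input $x$, and a net state $b_U$ for each $U$. We call $a$ its center. We admit every move with
$$\max_U\|b_U-s_U^+(a,a_1,\dots,a_d,x)\|_\infty\le(\Lambda+1)\eta,$$
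and none for which this maximum exceeds $(\Lambda+2)\eta$. The slack makes such a list computable under the additional hypotheses of the theorem.

The variables are probability vectors $\mu_t$ on moves and $\nu_t$ on net states, with $\nu_0$ supported in $\mathcal S_0$. There are three constraints at each step:

- Under $\mu_t$, the center has law $\nu_{t-1}$.
- Under $\mu_t$ and independent failures, $b_U$ has law $\nu_t$.
- The mean under $\mu_t$ of $\mathbf 1[\text{center}=a]\cdot\#\{k:a_k=a'\}$ is symmetric in $(a,a')$.

We maximize $\sum_{t=1}^n\sum_b\nu_t(b)c_t(b)$. The program is bounded, and moves with $d=0$ show that it is feasible. Let $v_\eta$ be its value.

**Step 2: from the dual to a certificate.** By linear programming duality, there are functions $V_t$ and antisymmetric $J_t$ on the net, with $V_n=0$ and $V_0\le v_\eta$ on the net points of $\mathcal S_0$, such that every move satisfies
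$$\mathbb E[c_t(b_U)+V_t(b_U)]\le V_{t-1}(a)+\sum_kJ_t(a,a_k).$$
The $J_t$ are the multipliers of the symmetry constraints.

Rounding any actual states and input, together with all their successors $s_U^+$, produces an admitted move. Hence the functions $V_t([s])+(n-t)\Lambda\eta$ and $J_t([s],[s'])$ form a certificate of level $v_\eta+n\Lambda\eta$.

**Step 3: from the primal to an environment.** Fix an optimal solution and let $N\to\infty$. The environment assigns to each node a net state as a label. Put $e_0=0$ and $e_t=\Lambda e_{t-1}+(\Lambda+2)\eta$. We maintain two properties, both in probability:

- After step $t$, the frequencies of the labels converge to $\nu_t$.
- All but $o(N)$ nodes have a true state within $e_t$ of their label.

Initially, let the states equal the labels, with frequencies converging to $\nu_0$. At step $t$, assign to each node a move centered at its label, with frequencies converging to $\mu_t$. Give the node the input of its move, and $d$ half-edges of types $(a,a_1),\dots,(a,a_d)$.

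Greedily join half-edges of types $(a,a')$ and $(a',a)$ on distinct nodes that are not yet adjacent. If a half-edge of type $(a,a')$ is left at the end, then all remaining half-edges of type $(a',a)$ lie on its node or on neighbors of that node. There are thus at most $\Delta(\Delta+1)$ of them. By the symmetry constraint, the numbers of the two types differ by $o(N)$. So only $o(N)$ half-edges remain, and we discard them. This defines a simple graph $G_t$ from past information only.

After the failures, relabel each fully matched node by $b_U$, and the other nodes by 0. Given the past, each new label depends only on the edges at its node. Labels of nonadjacent nodes are therefore independent, and Chebyshev's inequality gives the first property.

If a fully matched node and its neighbors were within $e_{t-1}$ of their labels, the node is now within $e_t$ of its label. Since degrees are bounded, there are $o(N)$ exceptions. This gives the second property.

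The costs are bounded, so $\mathcal R_n\ge v_\eta-\Lambda\sum_te_t$. Writing $\gamma^*$ for the infimum of the levels of certificates, we have shown that
$$v_\eta-\Lambda\sum_{t=1}^ne_t\le\mathcal R_n\le\gamma^*\le v_\eta+n\Lambda\eta.$$
Both error terms are explicit multiples of $\eta$. This proves the equality and the computability claim. ∎

*Proof of Corollary 2.* A fixed graph and a fixed input form a reactive environment, so $\mathcal E\le\mathcal R$. If $L=K=1$, only one graph affects the output, and both it and the input are chosen before its failures. The error of any environment is then an average of errors that occur in (2). This proves claim 1.

For claim 2, summing the stated inequality over nodes and steps gives $\mathcal R_n\le\gamma n+2\sup|V|$. Conversely, take a certificate of level $\gamma n$ for horizon $n$, and set
$$V=\frac1n\sum_{t=1}^nV_t,\qquad J=\frac1n\sum_{t=1}^nJ_t.$$
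Averaging (4) over $t$, and using $V_n=0$ and $V_0\le\gamma n$, gives the stated inequality. By Theorem 4, the infimum of such $\gamma$ is at most $\inf_n\mathcal R_n/n$. It is also at least $\limsup_n\mathcal R_n/n$, and the claim follows. ∎

## References

[1] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Processing*, vol. 68, 2020.

[2] S. Hadou, C. I. Kanatsoulis and A. Ribeiro, "Space-time graph neural networks," *ICLR*, 2022.

[3] Z. Gao, E. Isufi and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," *Signal Processing*, vol. 188, 2021.

[4] S. Hadou, C. I. Kanatsoulis and A. Ribeiro, "Space-time graph neural networks with stochastic graph perturbations," arXiv:2210.16270.

[5] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," *NeurIPS*, 2025.

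[6] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[7] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[8] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[9] M. Sälzer and M. Lange, "Fundamental limits in formal verification of message-passing neural networks," *ICLR*, 2023.

[10] E. Csóka, "An undecidability result on limits of sparse graphs," *Electronic J. Combinatorics*, vol. 19, 2012.

[11] P. A. Papp, K. Martinkus, L. Faber and R. Wattenhofer, "DropGNN: Random dropouts increase the expressiveness of graph neural networks," *NeurIPS*, 2021.

[12] C. I. Kanatsoulis and A. Ribeiro, "Counting graph substructures with graph neural networks," *ICLR*, 2024.

[13] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

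[14] G. Delzanno, A. Sangnier and G. Zavattaro, "Parameterized verification of ad hoc networks," *CONCUR*, 2010.

[15] G. Elek, "On the limit of large girth graph sequences," *Combinatorica*, vol. 30, 2010.

[16] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.
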